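# Best-conditioned solutions to the Sylvester equation with a right-hand side of low rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well conditioned a full-rank solution to the Sylvester equation $AX-XB=C$ can be if $C$ may be any matrix of rank at most $\nu$. Let $K_\nu$ be the smallest attainable spectral condition number. For Hermitian $A$ and $B$ we prove that $K_{d\nu}\le K_\nu^{1/d}$ for all positive integers $d$. This follows from a stronger inequality, involving the Grötzsch ring function, that is sharp for all $d$ and $\nu$. For normal $A$ and $B$ of order $n$ with simple spectra, we show that $K_\nu$ is the $\nu$th root of an explicit function of the eigenvalues, up to a factor $n^2$ above and a power of a cross-ratio of the eigenvalues below. For the Lyapunov equation with a stable normal coefficient, whose eigenvalues may be clustered or repeated, we give an explicit lower bound on $K_\nu$ that is attained within a factor $n^2$ at rank $2\nu-1$. An example shows that $K_\nu$ can be exponentially large while the known lower bound in terms of Zolotarev numbers equals 1.

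**Keywords** Sylvester equation, Lyapunov equation, condition number, displacement rank, Zolotarev numbers

**MSC** 65F45, 65F35, 15A12

## 1 The Sylvester and Lyapunov equations with low-rank data

Let $A\in\mathbb C^{m\times m}$ and $B\in\mathbb C^{n\times n}$, with $m\ge n\ge2$, have disjoint spectra, so that

$$AX-XB=C \tag{1}$$

has exactly one solution for each $C\in\mathbb C^{m\times n}$. Higham [8] showed that an ill-conditioned approximate solution can have a small residual and yet a large backward error, and he asked when the solution is well conditioned [9, Chap. 16].

Fasi and Hashemi [4] recently took up this problem. One of their results, deduced from a theorem of Beckermann and Townsend [3], says that a right-hand side of low rank can force ill conditioning. If $A$ and $B$ are normal with spectra in the sets $E$ and $F$, the rank of $C$ is at most $\nu$, and $X$ has rank $n$, then

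$$\kappa_2(X)=\frac{\sigma_1(X)}{\sigma_n(X)}\ge \frac1{Z_\ell(E,F)},\qquad \ell=\Bigl\lfloor\frac{n-1}{\nu}\Bigr\rfloor, \tag{2}$$

where $Z_\ell$ is a Zolotarev number.

How much ill conditioning is really unavoidable, and how fast does it disappear as the rank of $C$ is allowed to grow? To make the question precise, define

$$K_\nu=K_\nu(A,B)=\min\{\kappa_2(X):\ \operatorname{rank}X=n,\ \operatorname{rank}(AX-XB)\le\nu\}. \tag{3}$$

We set $K_\nu=\infty$ if no such $X$ exists. Otherwise the minimum is attained, by compactness.

This quantity also has a meaning in control. If $m=n$ and $C=UW^*$, then $(A-UW^*X^{-1})X=XB$. For diagonal $B$, therefore, $K_\nu$ is the best conditioning of the closed-loop eigenvectors that can be achieved with $\nu$ freely chosen inputs. For the Lyapunov equation

$$AX+XA^*=-C, \tag{4}$$

with $A$ stable and $C$ positive semidefinite of rank $\nu$, the solution is a controllability Gramian of a system with $\nu$ inputs.

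We show that, for normal coefficients, increasing the rank essentially takes a root of the condition number.

- If $A$ and $B$ are normal, of the same order, and have simple spectra, then
$$\Gamma^{-(1-1/\nu)}\,\Omega^{1/\nu}\le K_\nu\le n^2\,\Omega^{1/\nu}.$$
Here $\Omega$ is an explicit function of the eigenvalues and $\Gamma$ is their largest cross-ratio (Theorem 2). The two spectra may be interleaved in any way.
- For (4) with $A$ stable and normal, we give an explicit $\Theta_\nu$ such that $K_\nu\ge\Theta_\nu^{1/\nu}$ and $K_{2\nu-1}\le n^2\Theta_\nu^{1/\nu}$ (Theorem 3). Clusters of eigenvalues cause no loss here, and the rank $2\nu-1$ cannot be lowered.
- If $A$ and $B$ are Hermitian, of any sizes and multiplicities, then $K_{d\nu}\le\psi_d(K_\nu)\le K_\nu^{1/d}$ for an explicit function $\psi_d$. No smaller function will do (Theorems 4 and 5).

Earlier work on low-rank right-hand sides has mainly bounded the decay of singular values, and hence $\kappa_2(X)$ from below. Beckermann [1] obtains nearly sharp bounds of this kind for real Vandermonde, Krylov, and positive definite Hankel matrices. Beckermann and Townsend [3] treat general displacement structure. They note that sharper estimates should require Zolotarev numbers of the discrete spectra, which are studied by Beckermann and Gryson [2]. Example 1 shows that for $\nu\ge2$ even these can miss an exponential factor. Kautsky, Nichols, and Van Dooren [11] and Mehrmann and Xu [12] consider the conditioning of pole placement for a given input matrix. We are not aware of earlier two-sided bounds on (3) for general $\nu$ and prescribed spectra.

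Our constructions borrow three ideas. The first is Schechter's formula for the inverse of a Cauchy matrix [15], whose connection with orthogonal matrices is explored by Fasino [5]. The second is the exchange argument of Mills and Hoffman, which splits an interpolating sequence with Carleson constant $\delta$ into two with constants at least $\sqrt\delta$; see [10] and [7, Chap. X]. We extend it to arbitrary Cauchy matrices. The third is the use of Zolotarev's functions to improve the conditioning of a matrix, as in the polar decomposition algorithm of Nakatsukasa and Freund [13]. We combine it with the familiar fact that rational operations increase displacement rank in a controlled way [14].

Section 2 states the known results that we use, and Section 3 treats ranks $n$ and 1. Section 4 gives a lower bound for arbitrary coefficients. Normal coefficients, including the Lyapunov case, are the subject of Section 5, and Hermitian coefficients that of Section 6. Section 7 closes with examples.

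## 2 Preliminaries

Singular values are numbered in decreasing order, and empty products equal 1. Unitary similarities of $A$ and $B$ do not change $K_\nu$, so normal coefficients may be assumed diagonal.

For a matrix $N$ with $k$ columns, let $\operatorname{vol}N=\det(N^*N)^{1/2}$. The following standard inequalities are obtained by taking $k$th compound matrices.

**Lemma 1.** *If $M\in\mathbb C^{p\times q}$ and $N\in\mathbb C^{q\times k}$, with $p\ge q\ge k$, then*

$$\operatorname{vol}N\prod_{i=q-k+1}^{q}\sigma_i(M)\le\operatorname{vol}(MN)\le\operatorname{vol}N\prod_{i=1}^k\sigma_i(M).$$

The Zolotarev number of two disjoint compact sets is

$$Z_k(E,F)=\inf_r\frac{\sup_{z\in E}|r(z)|}{\inf_{z\in F}|r(z)|},$$

where $r$ ranges over the quotients of complex polynomials of degree at most $k$. It is symmetric in $E$ and $F$ and nonincreasing in $k$, and it satisfies $Z_k\le Z_1^k$.

The Grötzsch ring function is $\mu(t)=\frac\pi2\,\mathsf K(\sqrt{1-t^2})/\mathsf K(t)$, where $\mathsf K$ is the complete elliptic integral of the first kind. It is a decreasing bijection from $(0,1]$ onto $[0,\infty)$. For $K\ge1$ and a positive integer $d$, define the increasing function $\psi_d$ by

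$$\mu\bigl(1/\psi_d(K)\bigr)=\mu(1/K)/d. \tag{5}$$

For instance, $\psi_2(K)=(1+K)/(2\sqrt K)$. We need the following results of Zolotarev, in the form given in [3, eqs. (3.5)–(3.6) and the proofs of Thms. 3.1 and 3.3].

**Lemma 2.** *Let $0<a<b$ and let $d$ be a positive integer.*

*(i) We have $\mu\bigl(Z_d([a,b],[-b,-a])\bigr)=\pi^2d/\mu(a/b)$.*

*(ii) There are $0<c_1<\dots<c_{d-1}$ such that*

$$g(x)=x\,\frac{\prod_{j=1}^{\lfloor(d-1)/2\rfloor}(x^2+c_{2j})}{\prod_{j=1}^{\lfloor d/2\rfloor}(x^2+c_{2j-1})}$$

*satisfies $\max_{[a,b]}g\big/\min_{[a,b]}g\le\psi_d(b/a)$.*

Given $K>1$, part (i) lets us choose $a/b$ so that $Z_d=1/K$, and then $Z_1=1/\psi_d(K)$. Since $Z_d\le Z_1^d$, it follows that

$$\psi_d(K)\le K^{1/d}. \tag{6}$$

## 3 Simpler special cases

If $\nu\ge n$, then every $X$ is admissible in (3), and $K_\nu=1$.

At the other extreme, let $\nu=1$ and $m=n$, and let $A$ and $B$ be diagonal with simple spectra $E$ and $F$. We index rows by $a\in E$ and columns by $b\in F$. The solutions are the diagonal scalings of the Cauchy matrix with entries $1/(a-b)$, and one scaling will serve as our building block.

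Let $\chi_E$ and $\chi_F$ be the monic polynomials with zero sets $E$ and $F$. For any choice of square roots, define $Q=Q(E,F)$ by

$$Q_{ab}=\frac{x_ay_b}{a-b},\qquad x_a^2=\frac{\chi_F(a)}{\chi_E'(a)},\qquad y_b^2=-\frac{\chi_E(b)}{\chi_F'(b)}. \tag{7}$$

The next lemma is a form of Schechter's formula [15].

**Lemma 3.** *The matrix $Q$ satisfies $AQ-QB=xy^T$ and $Q^TQ=I$. In particular, $\|Q^{-1}\|_2=\|Q\|_2$.*

*Proof.* The first identity is immediate. For the second, start from

$$\frac{\chi_F(t)}{\chi_E(t)}=1+\sum_{a\in E}\frac{x_a^2}{t-a}.$$

Setting $t=b\in F$ gives $\sum_a x_a^2/(a-b)=1$. Subtracting two such equations shows that $\sum_a x_a^2/((a-b)(a-b'))=0$ for $b\ne b'$. Differentiating at $t=b$ gives $\sum_a x_a^2/(a-b)^2=y_b^{-2}$. $\square$

With $f_{ab}(t)=(t-b)/(t-a)$, we can rearrange (7) as

$$|Q_{ab}|^2=\frac{\prod_{a'\in E\setminus\{a\}}|f_{ab}(a')|}{\prod_{b'\in F\setminus\{b\}}|f_{ab}(b')|}. \tag{8}$$

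We define

$$\Omega=\max_{a,b}|Q_{ab}|^2,\qquad \Gamma=\max_{a\ne a',\,b\ne b'}\frac{|a'-b|\,|a-b'|}{|a-a'|\,|b-b'|}, \tag{9}$$

where $a,a'\in E$ and $b,b'\in F$. The cross-ratio in (9) equals $|f_{ab}(a')|/|f_{ab}(b')|$.

Lemma 3 gives $K_1\le\|Q\|_F^2\le n^2\Omega$. The number $\Omega$ can be computed from the eigenvalues in $O(n^2)$ operations, and it is often exponentially large in $n$. By contrast, $\Gamma$ is at most the squared diameter of $E\cup F$ divided by the product of the smallest gap within $E$ and the smallest gap within $F$.

## 4 A general a priori bound on the condition number

The bound (2) uses a rational function of high degree and a single vector in the kernel of a matrix of low rank. We use instead a rational function of degree one and the whole kernel. Normality is not needed.

**Theorem 1.** *Let $X\in\mathbb C^{m\times n}$ have rank $n$, and let $\operatorname{rank}(AX-XB)\le\nu\le n$. If $f$ is a Möbius transformation whose pole is not an eigenvalue of $A$ or $B$, then*

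$$\prod_{i=1}^{n-\nu}\sigma_{m+1-i}\bigl(f(A)\bigr)\le\kappa_2(X)^\nu\prod_{i=1}^{n-\nu}\sigma_i\bigl(f(B)\bigr). \tag{10}$$

*Proof.* We may assume that $k=n-\nu\ge1$. If $f(t)=\alpha+\beta/(t-z)$, then

$$f(A)X-Xf(B)=-\beta(A-zI)^{-1}(AX-XB)(B-zI)^{-1}.$$

The left-hand side therefore has rank at most $\nu$, and this is also clear when $f$ is affine. Hence there is a matrix $V\in\mathbb C^{n\times k}$ with orthonormal columns such that $f(A)XV=Xf(B)V$. Applying Lemma 1 twice to each side gives

$$\prod_{i=1}^{k}\sigma_{m+1-i}\bigl(f(A)\bigr)\prod_{i=\nu+1}^{n}\sigma_i(X)\le\prod_{i=1}^k\sigma_i(X)\prod_{i=1}^k\sigma_i\bigl(f(B)\bigr).$$

The result follows because

$$\frac{\prod_{i=1}^{n-\nu}\sigma_i(X)}{\prod_{i=\nu+1}^n\sigma_i(X)}=\prod_{i=1}^{\nu}\frac{\sigma_i(X)}{\sigma_{n+1-i}(X)}\le\kappa_2(X)^\nu.\qquad\square$$

For normal matrices of the same order, (10) has a simple reading. Discard the $\nu$ largest values of $|f|$ on the spectrum of $A$ and the $\nu$ smallest on the spectrum of $B$. Then $\kappa_2(X)^\nu$ is at least the product of the remaining values for $A$ divided by that for $B$.

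## 5 Bounds for normal matrices

To build a good solution with a right-hand side of rank $\nu$, we split the equation into $\nu$ equations with right-hand sides of rank one. The key fact is that a single splitting takes the $\nu$th root of all the relevant entries of $Q$ at once.

**Lemma 4.** *Let $E$ and $F$ be disjoint sets of $n$ complex numbers each, let $Q=Q(E,F)$, and let $\nu\ge1$. There are partitions $E=E_1\cup\dots\cup E_\nu$ and $F=F_1\cup\dots\cup F_\nu$, with $|E_c|=|F_c|$ and with empty classes allowed, such that the matrices $Q_c=Q(E_c,F_c)$ satisfy*

$$|(Q_c)_{ab}|\le|Q_{ab}|^{1/\nu},\qquad a\in E_c,\quad b\in F_c,\quad 1\le c\le\nu.$$

*Proof.* For $S\subseteq E$ and $T\subseteq F$ with $|S|=|T|$, let

$$\Delta(S,T)=\frac{\prod_{\{a,a'\}\subseteq S}|a-a'|\ \prod_{\{b,b'\}\subseteq T}|b-b'|}{\prod_{a\in S,\,b\in T}|a-b|}>0,$$

where the products in the numerator run over unordered pairs of distinct points. This is the modulus of a Cauchy determinant. Among all partitions with $|E_c|=|F_c|$, choose one that maximizes $\prod_c\Delta(E_c,F_c)$.

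Fix $c$, $a\in E_c$, and $b\in F_c$. For $S\subseteq E\setminus\{a\}$ and $T\subseteq F\setminus\{b\}$ of equal size, put

$$P(S,T)=\frac{\prod_{a'\in S}|f_{ab}(a')|}{\prod_{b'\in T}|f_{ab}(b')|}.$$

The definition of $\Delta$ gives

$$\frac{\Delta(S\cup\{a\},T\cup\{b\})}{\Delta(S,T)}=\frac1{|a-b|\,P(S,T)}.$$

Moving both $a$ and $b$ to another class $c'$ thus multiplies the objective by

$$\frac{P(E_c\setminus\{a\},F_c\setminus\{b\})}{P(E_{c'},F_{c'})}.$$

By maximality this ratio is at most 1, and by (8) its numerator is $|(Q_c)_{ab}|^2$. Hence $P(E_{c'},F_{c'})\ge|(Q_c)_{ab}|^2$ for every $c'\neq c$. Using (8) again, we obtain

$$|Q_{ab}|^2=|(Q_c)_{ab}|^2\prod_{c'\ne c}P(E_{c'},F_{c'})\ge|(Q_c)_{ab}|^{2\nu}.\qquad\square$$

The proof only requires a partition that cannot be improved by moving one pair $(a,b)$.

**Theorem 2.** *Let $A,B\in\mathbb C^{n\times n}$ be normal with simple, disjoint spectra, and define $\Omega$ and $\Gamma$ by (9). For $1\le\nu\le n$,*

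$$\Gamma^{-(1-1/\nu)}\,\Omega^{1/\nu}\le K_\nu\le n^2\,\Omega^{1/\nu}. \tag{11}$$

*In particular, $\Omega\le K_1\le n^2\Omega$ and $K_\nu\le n^2K_1^{1/\nu}$.*

*Proof.* Take $A$ and $B$ diagonal, and order their eigenvalues according to the partitions in Lemma 4. Let $X$ be the direct sum of the nonempty $Q_c$. By Lemma 3, $AX-XB$ has rank at most $\nu$ and $X^TX=I$. Therefore

$$\kappa_2(X)=\|X\|_2^2=\max_c\|Q_c\|_2^2\le\max_c\|Q_c\|_F^2\le n^2\Omega^{1/\nu}.$$

For the lower bound, choose $a$ and $b$ with $|Q_{ab}|^2=\Omega$. Apply Theorem 1 with $f(t)=(t-b)/(t-z)$, and let $z\to a$. For $z$ near $a$, the largest value of $|f|$ on $E$ is at $a$, and the smallest on $F$ is at $b$, so both are discarded.

In the limit, (10) says that $K_\nu^\nu$ is at least the quotient (8) with $\nu-1$ further factors deleted from the numerator and $\nu-1$ from the denominator. Each deleted pair has ratio $|f_{ab}(a')|/|f_{ab}(b')|\le\Gamma$. Thus $K_\nu^\nu\ge\Omega\,\Gamma^{-(\nu-1)}$. $\square$

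If the spectra have diameter and reciprocal gaps that are polynomially bounded in $n$, then (11) determines $K_\nu$ up to polynomial factors, uniformly in $\nu$.

*Remark 1.* Replacing $x_a$ and $y_b$ in (7) by their moduli does not change the singular values. Thus, for real symmetric $A$ and $B$, the upper bound in (11) is achieved with real $C$ and $X$. For nonreal spectra, our construction is in general complex.

*Remark 2.* For normal coefficients, the rectangular problem reduces to square ones. Let $A$ be diagonal, and let $K'$ be the minimum of $K_\nu(A',B)$ over its $n\times n$ principal submatrices $A'$. Then

$$K'/\sqrt{mn}\le K_\nu(A,B)\le K'.$$

The upper bound follows by padding with zero rows. For the lower bound, let $X'$ be an $n\times n$ submatrix of $X$ with determinant of largest modulus. By Cramer's rule, $X=GX'$, where $G$ contains an identity submatrix and has entries of modulus at most 1. Hence $\kappa_2(X')\le\kappa_2(G)\kappa_2(X)\le\sqrt{mn}\,\kappa_2(X)$.

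### 5.1 The Lyapunov equation with clustered eigenvalues

When eigenvalues cluster, $\Gamma$ is large and the two sides of (11) move apart. For the Lyapunov equation (4), which corresponds to $B=-A^*$, we can remove $\Gamma$ altogether.

Let $A$ be normal with eigenvalues $\lambda_1,\dots,\lambda_n$ in the open left half-plane, repeated according to multiplicity. Consider the pseudohyperbolic distance

$$\rho(z,w)=\frac{|z-w|}{|z+\bar w|}\in[0,1).$$

For each $i$, let $\rho_{i,1}\le\dots\le\rho_{i,n-1}$ be the numbers $\rho(\lambda_i,\lambda_j)$, $j\ne i$, in increasing order. Define

$$\Theta_\nu=\max_i\prod_{k=\nu}^{n-1}\rho_{i,k}^{-2}\in[1,\infty]. \tag{12}$$

Thus $\Theta_1^{-1/2}$ is the Carleson constant of the spectrum, while $\Theta_\nu$ ignores the $\nu-1$ nearest neighbors of each eigenvalue.

**Theorem 3.** *Let $A\in\mathbb C^{n\times n}$ be normal and stable, and let $1\le\nu<n$.*

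*(i) If $\operatorname{rank}C\le\nu$ and the solution $X$ to (4) is nonsingular, then $\kappa_2(X)\ge\Theta_\nu^{1/\nu}$.*

*(ii) If $\Theta_\nu<\infty$ and $N\ge\nu$, then there is a Hermitian positive semidefinite $C$ of rank at most $N$ for which $X$ is positive definite and*

$$\kappa_2(X)\le n^2\,\Theta_\nu^{1/(N-\nu+1)}.$$

*In particular, $K_{2\nu-1}\le n^2\Theta_\nu^{1/\nu}\le n^2K_\nu$.*

*Proof.* For (i), let $z$ lie in the open left half-plane and outside the spectrum of $A$, and take $f(t)=(t+\bar z)/(t-z)$. Then

$$|f(\lambda_j)|=1/\rho(z,\lambda_j),\qquad |f(-\bar\lambda_j)|=\rho(z,\lambda_j).$$

By Theorem 1, $\kappa_2(X)^\nu$ is at least the product of $\rho(z,\lambda_j)^{-2}$ over all but the $\nu$ eigenvalues nearest to $z$ in the distance $\rho$. Letting $z\to\lambda_i$ and maximizing over $i$ proves (i).

For (ii), define the symmetric weights $w_{ij}=-\log\rho(\lambda_i,\lambda_j)\in(0,\infty]$ for $i\ne j$. Partition the indices into $N$ classes so as to minimize the total weight of the pairs that lie in a common class. Since $\Theta_\nu<\infty$, no eigenvalue has multiplicity greater than $\nu$. The minimum is therefore finite, and the eigenvalues within each class are distinct.

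Let $W_i(c)$ be the sum of $w_{ij}$ over the indices $j\ne i$ in class $c$, and let $W_i$ be its value for the class containing $i$. Moving $i$ cannot lower the total weight, so $W_i\le W_i(c)$ for all $c$. At least $N-\nu+1$ classes contain none of the $\nu-1$ nearest neighbors of $\lambda_i$. Summing over these classes gives

$$(N-\nu+1)\,W_i\le-\sum_{k=\nu}^{n-1}\log\rho_{i,k}\le\tfrac12\log\Theta_\nu. \tag{13}$$

Take $A$ diagonal, and put $u_i=(2|\operatorname{Re}\lambda_i|\,e^{W_i})^{1/2}$. For each nonempty class $c$, define

$$X_c=\Bigl(-\frac{u_iu_j}{\lambda_i+\bar\lambda_j}\Bigr)_{i,j\in c},\qquad C_c=(u_iu_j)_{i,j\in c}.$$

The direct sums $X$ and $C$ of these matrices satisfy (4), and $C$ is positive semidefinite of rank at most $N$. Each $X_c$ is the Gram matrix of the linearly independent functions $u_ie^{\lambda_it}$ on $(0,\infty)$, so it is positive definite.

For the sets $\{\lambda_i:i\in c\}$ and $\{-\bar\lambda_i:i\in c\}$, both $|x_{\lambda_i}|$ and $|y_{-\bar\lambda_i}|$ in (7) equal $u_i$. Hence $X_c$ differs from the corresponding matrix $Q$ only by unitary diagonal factors. Lemma 3 now gives

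$$\|X_c^{-1}\|_2=\|X_c\|_2\le\operatorname{Tr}X_c=\sum_{i\in c}e^{W_i}.$$

Thus $\kappa_2(X)\le n^2\max_ie^{2W_i}$, and (13) completes the proof. $\square$

For $\nu=1$, the step leading to (13) is the Mills–Hoffman argument with $N$ classes in place of two.

## 6 Bounds for Hermitian matrices

For Hermitian coefficients, a different construction avoids any dependence on the dimension or on the gaps. It starts from an arbitrary full-rank solution, keeps its singular vectors, and compresses its singular values.

**Theorem 4.** *Let $A\in\mathbb C^{m\times m}$ and $B\in\mathbb C^{n\times n}$ be Hermitian. Let $X$ have rank $n$, with $\operatorname{rank}(AX-XB)\le\nu$. For every positive integer $d$, there is a matrix $\widetilde X$ of rank $n$, real if $X$ is real, such that*

$$\operatorname{rank}(A\widetilde X-\widetilde XB)\le d\nu,\qquad \kappa_2(\widetilde X)\le\psi_d\bigl(\kappa_2(X)\bigr).$$

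*Consequently, whenever $K_\nu<\infty$,*

$$K_{d\nu}\le\psi_d(K_\nu)\le K_\nu^{1/d}. \tag{14}$$

*Proof.* We may assume that $\kappa_2(X)>1$. Let $X=U\Sigma V^*$ be a thin singular value decomposition. Take $g$ from Lemma 2(ii) for the interval $[\sigma_n(X),\sigma_1(X)]$, and put $\widetilde X=Ug(\Sigma)V^*$. This matrix has rank $n$ and satisfies the bound on the condition number.

Expanding $g(x)/x$ in partial fractions in the variable $x^2$ gives

$$\widetilde X=\gamma_0X+\sum_{j=1}^{\lfloor d/2\rfloor}\gamma_j\,X(X^*X+c_{2j-1}I)^{-1}, \tag{15}$$

where the coefficients are real and $\gamma_0=0$ if $d$ is even.

Consider one term $Y=XG^{-1}$, with $G=X^*X+cI$ and $c>0$, and let $C=AX-XB$. Because $A$ and $B$ are Hermitian, $C^*=X^*A-BX^*$. Therefore

$$GB-BG=X^*(AX-C)-(X^*A-C^*)X=C^*X-X^*C.$$

It follows that

$$AY-YB=CG^{-1}+XG^{-1}(GB-BG)G^{-1}=(I-YX^*)\,CG^{-1}+YC^*Y,$$

which has rank at most $2\nu$. By (15), the rank of $A\widetilde X-\widetilde XB$ is at most $2\nu\lfloor d/2\rfloor$ for even $d$, and at most $\nu+2\nu\lfloor d/2\rfloor$ for odd $d$. Both numbers equal $d\nu$. Taking an optimal $X$ and using (6) gives (14). $\square$

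Combining Theorems 2 and 4 moves the factor $n^2$ inside the root.

**Corollary 1.** *If $A,B\in\mathbb C^{n\times n}$ are Hermitian with simple, disjoint spectra, then for $1\le\nu\le n$,*

$$\Gamma^{-(1-1/\nu)}\,\Omega^{1/\nu}\le K_\nu\le\psi_\nu(n^2\Omega)\le(n^2\Omega)^{1/\nu}.$$

We do not know whether $K_\nu\le K_1^{1/\nu}$ holds for all normal coefficients.

### 6.1 Sharpness

To show that $\psi_d$ cannot be improved, we need a suitable solution with a right-hand side of rank one. The next lemma provides it by a standard duality argument for moments. It serves only as a tool, and we claim no novelty for it.

**Lemma 5.** *Let $E=[a,b]$ and $F=[-b,-a]$, with $0<a<b$, and let $d\geq1$. There are real diagonal matrices $A_0$ and $B_0$ of order $d+1$, with spectra in $E$ and $F$, and a real nonsingular $X_0$, such that $\operatorname{rank}(A_0X_0-X_0B_0)\le1$ and $\kappa_2(X_0)\le1/Z_d(E,F)$.*

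*Proof.* Put $t=Z_d(E,F)^{-2}$ and $M(x)=(x^{i+j})_{i,j=0}^d$. We claim that the convex hull of the compact set

$$\{(M(x),-M(x)):x\in E\}\cup\{(-M(x),tM(x)):x\in F\}$$

contains a pair of positive semidefinite matrices.

If not, strict separation yields positive semidefinite $H_1$ and $H_2$ such that the polynomials $P_k(x)=\operatorname{Tr}(H_kM(x))$ satisfy $P_1<P_2$ on $E$ and $P_1>tP_2$ on $F$. Each $P_k$ is nonnegative on $\mathbb R$ and has degree at most $2d$. Hence $P_k=|p_k|^2$ on $\mathbb R$ for a complex polynomial $p_k$ of degree at most $d$. The function $p_1/p_2$ then shows that $Z_d(E,F)<t^{-1/2}$, a contradiction.

By the claim, there are finitely supported nonnegative measures $\alpha$ on $E$ and $\beta$ on $F$, not both zero, such that

$$\int p^2\,d\beta\le\int p^2\,d\alpha\le t\int p^2\,d\beta \tag{16}$$

for all real polynomials $p$ of degree at most $d$.

If one of the measures had at most $d$ atoms, a polynomial vanishing exactly at those atoms would show that the other measure is zero. Taking $p=1$ would then make both measures zero. So each has at least $d+1$ atoms, and we may replace it by its Gaussian quadrature rule with $d+1$ nodes without affecting (16). Write these rules as $\sum_i\alpha_i\delta_{a_i}$ and $\sum_j\beta_j\delta_{b_j}$, where $a_i\in E$, $b_j\in F$, and the weights are positive.

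Let $A_0=\operatorname{diag}(a_i)$ and $B_0=\operatorname{diag}(b_j)$. Define $X_0$ as the matrix that maps $(\sqrt{\beta_j}\,p(b_j))_j$ to $(\sqrt{\alpha_i}\,p(a_i))_i$ whenever $\deg p\le d$. By (16), its singular values lie in $[1,\sqrt t]$. With $\chi(x)=\prod_j(x-b_j)$, Lagrange interpolation gives

$$(a_i-b_j)(X_0)_{ij}=\frac{\sqrt{\alpha_i}\,\chi(a_i)}{\sqrt{\beta_j}\,\chi'(b_j)},$$

and the matrix on the right has rank one. $\square$

**Theorem 5.** *For every $K>1$ and all positive integers $d$ and $\nu$, there are real symmetric $A$ and $B$ of order $(d+1)\nu$, with disjoint spectra, such that $K_\nu=K$ and $K_{d\nu}=\psi_d(K)$.*

*Proof.* Choose $E=[a,b]$ and $F=[-b,-a]$ so that $Z_d(E,F)=1/K$. By Lemma 2(i), $Z_1(E,F)=1/\psi_d(K)$. Let $A$, $B$, and $X$ be direct sums of $\nu$ copies of the matrices in Lemma 5. Then $X$ shows that $K_\nu\le K$.

Since $n=(d+1)\nu\ge d\nu+1$, the bound (2) for rank $d\nu$ has $\ell\ge1$. Together with Theorem 4, it gives

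$$\psi_d(K)=\frac1{Z_1(E,F)}\le K_{d\nu}\le\psi_d(K_\nu)\le\psi_d(K).$$

Equality holds throughout, and $\psi_d$ is strictly increasing. $\square$

## 7 Examples

We first compare Theorem 2 with the Zolotarev bound for two overlapping spectra.

**Example 1.** Let $n=2s$, and let $A$ and $B$ be diagonal with entries

$$a_j=j+s+\tfrac12,\qquad b_j=j,\qquad j=1,\dots,n.$$

Let $E$ and $F$ be the spectra themselves, which is the most favorable choice in (2). The $2s$ points $b_{s+1}<a_1<b_{s+2}<\dots<b_n<a_s$ alternate between $F$ and $E$.

If $r=p/q$ satisfies $\max_E|r|<t<\min_F|r|$, then the real polynomial $|p(x)|^2-t^2|q(x)|^2$ changes sign at least $2s-1$ times. This is impossible if $p$ and $q$ have degree at most $s-1$. Hence $Z_{s-1}(E,F)=1$, and for every $\nu\ge2$ the bound (2) says only that $K_\nu\ge1$.

On the other hand, applying Stirling's formula to (7) gives $\log|x_{a_i}|^2=n\,h(i/n)+O(\log n)$ uniformly in $i$, where

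$$h(\tau)=(\tau+\tfrac12)\log(\tau+\tfrac12)-(\tau-\tfrac12)\log|\tau-\tfrac12|-\tau\log\tau-(1-\tau)\log(1-\tau).$$

The derivative

$$h'(\tau)=\log\frac{(\tau+\frac12)(1-\tau)}{\tau\,|\tau-\frac12|}$$

changes sign only at $\tau=\phi/2$, where $\phi=(1+\sqrt5)/2$. The maximum of $h$ is $h(\phi/2)=\frac52\log\phi$.

By symmetry, $|y_{b_j}|=|x_{a_{n+1-j}}|$. Moreover, $\frac12\le|a_i-b_j|\le2n$, so $\Gamma\le4n^2$ and $\log\Omega=5n\log\phi+O(\log n)$. Theorem 2 therefore gives

$$\log K_\nu=\frac{5n}{\nu}\log\phi+O(\log n),$$

uniformly for $1\le\nu\le n$. For instance, $K_2$ grows like $\phi^{5n/2}\approx3.33^n$, up to a polynomial factor.

The next example shows that the exponents in the upper bounds of Theorems 2 and 3, and the exponent of $\Gamma$, are optimal.

**Example 2.** Let $A=-\operatorname{diag}(1+\varepsilon,1+2\varepsilon,\dots,1+n\varepsilon)$ and $B=-A$. Fix $n$ and let $\varepsilon\to0$. Up to constants depending on $n$,

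$$\Gamma\asymp\varepsilon^{-2},\qquad\Omega\asymp\varepsilon^{-2(n-1)},\qquad\Theta_\nu\asymp\varepsilon^{-2(n-\nu)}.$$

For $n=\nu$ we have $K_\nu=1$, so the exponent $1-1/\nu$ in (11) cannot be reduced.

Now take $n=N+1$. Using $r(z)=(z+1)/(z-1)$ in (2) gives $K_N\ge4(n\varepsilon)^{-2}$. This has the same order as $\Omega^{1/N}$, and as $\Theta_\nu^{1/(N-\nu+1)}$ for every $\nu\le N$. Neither exponent can therefore be reduced. In particular, if $\nu\le N<2\nu-1$, then no bound of the form $K_N\le c(n)\,\Theta_\nu^{1/\nu}$ can hold.

Finally, the upper bounds require some assumption such as normality.

**Example 3.** Let $n=2s$ and $K>1$. Let $D_1$ and $D_2$ be diagonal of order $s$, with $2s$ distinct entries in $[0,1]$ between them, and put

$$B=\begin{pmatrix}D_1&I\\0&D_2\end{pmatrix},\qquad X=\begin{pmatrix}KI&0\\0&I\end{pmatrix},\qquad A=XBX^{-1}+uv^*.$$

Here $\|uv^*\|_2\le1$, and $u$ and $v$ are generic, so that the spectra of $A$ and $B$ are disjoint. The matrix $AX-XB$ has rank one, hence $K_1\le K$.

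The upper right block of $A$ shows that $\sigma_s(A)\ge K-1$. If $Y$ is nonsingular and $\operatorname{rank}(AY-YB)<s$, then $A-YBY^{-1}$ has rank less than $s$, and so

$$\sigma_s(A)\le\|YBY^{-1}\|_2\le2\kappa_2(Y).$$

Thus $K_\nu\ge(K-1)/2$ for every $\nu<n/2$. For these nonnormal coefficients and large $K$, raising the rank from 1 to $n/2-1$ improves the best condition number by at most a factor close to 2.

## References

[1] B. Beckermann. The condition number of real Vandermonde, Krylov and positive definite Hankel matrices. *Numer. Math.*, 85:553–577, 2000.

[2] B. Beckermann and A. Gryson. Extremal rational functions on symmetric discrete sets and superlinear convergence of the ADI method. *Constr. Approx.*, 32:393–428, 2010.

[3] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38:1227–1248, 2017. Numbering follows arXiv:1609.09494.

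[4] M. Fasi and B. Hashemi. Conditioning of solutions to the Sylvester equation. arXiv:2609.04050, 2026.

[5] D. Fasino. Orthogonal Cauchy-like matrices. *Numer. Algorithms*, 92:619–637, 2023.

[6] G. H. Golub and C. F. Van Loan. *Matrix Computations*. Johns Hopkins University Press, fourth edition, 2013. (General background.)

[7] J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

[8] N. J. Higham. Perturbation theory and backward error for $AX-XB=C$. *BIT*, 33:124–136, 1993.

[9] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. SIAM, second edition, 2002.

[10] K. Hoffman. Bounded analytic functions and Gleason parts. *Ann. of Math.*, 86:74–111, 1967.

[11] J. Kautsky, N. K. Nichols, and P. Van Dooren. Robust pole assignment in linear state feedback. *Internat. J. Control*, 41:1129–1155, 1985.

[12] V. Mehrmann and H. Xu. An analysis of the pole placement problem. II. The multi-input case. *Electron. Trans. Numer. Anal.*, 5:77–97, 1997.

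[13] Y. Nakatsukasa and R. W. Freund. Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: the power of Zolotarev's functions. *SIAM Rev.*, 58:461–493, 2016.

[14] V. Y. Pan. *Structured Matrices and Polynomials: Unified Superfast Algorithms*. Birkhäuser, 2001.

[15] S. Schechter. On the inversion of certain matrices. *Math. Tables Aids Comput.*, 13:73–77, 1959.
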